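# A Short Proof of the Facet Characterization of Close Matching Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the polytope that arises in the structural analysis of conditional differential-algebraic systems. Lacroix, Mahjoub and Martin gave three conditions which together are necessary and sufficient for a close matching inequality to define a facet of this polytope. We give a short, self-contained proof of their theorem, under their standing assumption, which makes the polytope full dimensional. The three conditions turn out to express a single property: every variable equals 1 in some solution on the face. The same argument gives the dimension of the face when the conditions fail.

**Keywords:** Structural analysis, perfect matching, independence system, polytope, facet.

## 1 Introduction

A differential-algebraic system is *structurally singular* when its equations cannot be matched one-to-one with its variables so that each variable occurs in its equation. This is tested by a bipartite matching computation [7]. In a *conditional* system, some equations take one of two forms according to a Boolean condition. The *structural analysis problem* asks whether some choice of truth values makes the system structurally singular. Its complexity and its integer programming formulation are studied in [2, 3, 6].

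In [4], Lacroix, Mahjoub and Martin introduced the close matching inequalities for the associated polytope. Their main result [4, Theorem 1] characterizes, by three conditions, those that define facets. For necessity, they build a stronger valid inequality from the failure of each condition, using five Chvátal–Gomory rounding steps in all. For sufficiency, they determine class by class the coefficients of a facet containing the face. This is the only earlier proof we know of; we have not consulted the thesis [6].

Here we prove the same theorem under the same hypotheses. We observe that the three conditions say exactly that no variable vanishes on the whole face. Necessity is then immediate, and sufficiency follows by listing solutions in a triangular order. Neither rounding nor any computation of coefficients is needed.

The tools are classical. Adding one affinely independent point for each new variable is the argument behind the sequential lifting of Padberg [9] and of Nemhauser and Trotter [8]. For variables outside the support of the inequality, our property is the usual closedness condition for rank inequalities. Once the three conditions are read in this way, sufficiency could also be derived from Laurent's critical graph criterion [5], which extends one of Chvátal [1]. The solutions that we list already appear in [4]. Our contribution is the reduction of the three conditions to one property, which settles both directions. The proof does not invoke any of the results just cited.

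Section 2 recalls the model. Section 3 proves the theorem and deduces the dimension formula. Section 4 concludes.

## 2 Formulation

We use the model of [4]. Let $G=(U\cup V,E)$ be a bipartite graph, where $U$ represents the equations and $V$ the variables, and let $U_c\subseteq U$ represent the conditional equations. The set $E$ is partitioned into a set $E^{tf}$ of edges that are always present and, for each $u\in U_c$, two sets $E_u^t$ and $E_u^f$ of edges incident to $u$. These are present when the condition of $u$ is true and false, respectively.

Let $\mathcal E=\{E_u^t,E_u^f : u\in U_c\}$, whose members are distinguished by their labels. If $F$ is one of $E_u^t,E_u^f$, then $\bar F$ denotes the other. For a family $S\subseteq\mathcal E$, we write $S+F$ for $S\cup\{F\}$, $S-F$ for $S\setminus\{F\}$, and $x(S)$ for $\sum_{F\in S}x_F$. The incidence vector of $S$ is denoted by $x^S$.

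Let $H_S$ be the spanning subgraph of $G$ formed by $E^{tf}$ and the members of $S$. We call $S$

- *consistent* if it contains no pair $\{F,\bar F\}$,
- *free* if $H_S$ has no perfect matching,
- a *solution* if it is consistent and free.

Every subfamily of a solution is a solution. As in [4, Section 3], **we assume throughout that $\{F\}$ is free for every $F\in\mathcal E$.**

For a perfect matching $M$ of $G$, let $F_M$ be the family of members of $\mathcal E$ that meet $M$. It is consistent, because $M$ has only one edge at each node. The graph $H_S$ contains $M$ if and only if $F_M\subseteq S$.

The matching $M$ is *minimal* if no perfect matching $N$ has $F_N\subsetneq F_M$. In this case all proper subfamilies of $F_M$ are solutions. Given a minimal matching $M$ and $F'\in F_M$, a perfect matching $\hat M$ is *close to $M$ with respect to $F'$* if $F_{\hat M}\subseteq F_M-F'+\bar F'$.

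## 3 Associated polytope and close matching inequalities

Let $P\subseteq\mathbb R^{\mathcal E}$ be the convex hull of the incidence vectors of the solutions. This is the polytope $P_{FPMSP}(G,U_c,\pi)$ of [4]. It contains the origin and all unit vectors, so it is full dimensional.

Fix a minimal matching $M$ and $F'\in F_M$ such that some perfect matching $\hat M$ is close to $M$ with respect to $F'$. Since $\{F'\}$ is free and $F_M$ is not, we have $|F_M|\ge 2$. Put

$$A=F_M-F',\qquad T=A+F'+\bar F'.$$

The *close matching inequality* $x(F_M)+x_{\bar F'}\le |F_M|-1$ then reads

$$x(T)\le |A|. \tag{1}$$

### 3.1 Validity and facets

**Proposition 1** ([4])**.** *Inequality (1) is valid for $P$.*

*Proof.* A consistent family with more than $|A|$ members in $T$ contains $A+F'$ or $A+\bar F'$. Its graph therefore contains $M$ or $\hat M$. □

The next statement is Theorem 1 of [4], with $F_M$ written as $A+F'$.

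**Theorem 1.** *Inequality (1) is facet defining for $P$ if and only if the following three conditions hold.*

*1) For some $F^*\in A$, the family $A-F^*+\bar F'$ is free.*

*2) For every $F^*\in A$, at least one of $A-F^*+F'+\bar F^*$ and $A-F^*+\bar F'+\bar F^*$ is free.*

*3) For every $F\in\mathcal E$ such that $F,\bar F\notin F_M$ and $A+F$ is not free, there is $F^*\in A$ for which at least one of $A-F^*+F'+F$ and $A-F^*+\bar F'+F$ is free.*

*Proof.* Call a solution $S$ *tight* if $|S\cap T|=|A|$. Since $S$ contains at most one of $F'$ and $\bar F'$, this means that $S\cap T$ is one of

$$A,\qquad A-F^*+F',\qquad A-F^*+\bar F'\qquad (F^*\in A). \tag{2}$$

A *witness* for $F\in\mathcal E\setminus F_M$ is a tight solution $S$ with $F\in S\subseteq T+F$. If $F$ lies in any tight solution, then intersecting that solution with $T+F$ gives a witness.

Each $F\in\mathcal E\setminus F_M$ is of one of three kinds, and its witnesses can be read from (2).

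- If $\bar F=F'$, they are the free families of the third type in (2).
- If $\bar F\in A$, they are the free families $B+F$, where $B$ is one of the two families in (2) with $F^*=\bar F$. Indeed, consistency requires $\bar F\notin B$.
- If $\bar F\notin F_M$, they are the free families $B+F$, where $B$ is any family in (2).

Thus conditions 1), 2), 3) assert the existence of witnesses for the first, second and third kind, respectively. Together they say that

$$\text{every } F\in\mathcal E\setminus F_M \text{ has a witness.}$$

($\Rightarrow$) If $F\in\mathcal E\setminus F_M$ has no witness, then it lies in no tight solution. The face defined by (1) then satisfies the two independent equations $x(T)=|A|$ and $x_F=0$, so it is not a facet.

($\Leftarrow$) By minimality of $M$, the families $F_M-F$, for $F\in F_M$, are tight solutions. Their incidence vectors are affinely independent, being $x^{F_M}$ minus distinct unit vectors. Append the incidence vector of a witness for $\bar F'$, and then that of a witness for each $F\in\mathcal E\setminus T$. Each appended vector has a 1 in a coordinate where all earlier vectors have a 0, so affine independence is preserved. We obtain $|\mathcal E|$ affinely independent points of $P$ on the hyperplane $x(T)=|A|$. Hence (1) defines a facet. □

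### 3.2 Dimension of the face

The argument also describes what happens when the conditions fail. Let $Z$ be the set of members of $\mathcal E\setminus F_M$ that have no witness.

**Proposition 2.** *The face of $P$ defined by (1) has dimension $|\mathcal E|-|Z|-1$. Moreover, for each $F\in Z$, the inequality*

$$x(T)+x_F\le |A| \tag{3}$$

*is valid for $P$.*

*Proof.* If we skip the members of $Z$, the construction above gives $|\mathcal E|-|Z|$ affinely independent points of the face. Conversely, the face satisfies $x_F=0$ for all $F\in Z$, and $x(T)=|A|$. These $|Z|+1$ equations are independent, since only the last involves $x_{F'}$. This proves the formula.

A solution containing $F\in Z$ is not tight, so it has at most $|A|-1$ members in $T$ and satisfies (3). For every other solution, (3) reduces to (1). □

For the three kinds of $F$, inequality (3) gives inequalities (8), (10) and (12) of [4], which are obtained there by three separate rounding arguments.

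## 4 Concluding remarks

Under the standing assumption of Section 2, a close matching inequality defines a facet exactly when every member of $\mathcal E$ lies in a tight solution. Each member that does not lowers the dimension of the face by one.

The proofs use only that free families are closed under taking subfamilies, that singletons are free, that $A+F'$ is a consistent minimal non-free family, and that $A+\bar F'$ is not free. The results therefore hold for any set system with these properties on a finite ground set partitioned into pairs $\{F,\bar F\}$.

## References

1. Chvátal, V.: On certain polytopes associated with graphs. Journal of Combinatorial Theory B 18, 138–154 (1975)
2. Lacroix, M., Mahjoub, A. R., Martin, S.: Structural analysis for differential-algebraic systems: complexity, formulation and facets. Electronic Notes in Discrete Mathematics (ISCO 2010), 1073–1080 (2010)
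3. Lacroix, M., Mahjoub, A. R., Martin, S.: Combinatorial optimization model and MIP formulation for the structural analysis of conditional differential-algebraic systems. Computers & Industrial Engineering 61, 422–429 (2011)
4. Lacroix, M., Mahjoub, A. R., Martin, S.: Polyhedral analysis and branch-and-cut for the structural analysis problem. Combinatorial Optimization (ISCO 2012), Springer, doi:10.1007/978-3-642-32147-4_12 (2012)
5. Laurent, M.: A generalization of antiwebs to independence systems and their canonical facets. Mathematical Programming 45, 97–108 (1989)
6. Martin, S.: Analyse structurelle des systèmes algébro-différentiels conditionnels : complexité, modèles et polyèdres. Ph.D. thesis, Université Paris-Dauphine (2011)
7. Murota, K.: Matrices and Matroids for Systems Analysis. Springer (2000)
8. Nemhauser, G. L., Trotter, L. E.: Properties of vertex packing and independence system polyhedra. Mathematical Programming 6, 48–61 (1974)
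9. Padberg, M. W.: On the facial structure of set packing polyhedra. Mathematical Programming 5, 199–215 (1973)
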